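# Bilinear Data-Driven Min-Max MPC: A Curse of Dimensionality for Quadratic Noise Multipliers and an SOS Design that Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct data-driven control commonly treats noise through a quadratic matrix inequality (QMI) and the S-procedure. We determine the price of this step when each noise sample lies in an ellipsoid. The setting is min-max model predictive control (MPC) of bilinear systems with $n$ states, rational controllers and quadratic Lyapunov functions. At a bounded signal-to-noise ratio, no QMI noise model gives a feasible program unless the data length $T$ is exponential in $n$. For uniform noise, bounded exciting data and a strictly feasible, nontrivial design problem, the best QMI approaches the known-model cost bound at the rate $T^{-2/(n+1)}$, up to a logarithm. With the usual scalar multiplier per sample, convergence can fail altogether for every $n\ge2$. We then analyze a sum-of-squares (SOS) program with matrix multipliers. Under the same assumptions, it is within $O(1/T)$ of the known-model SOS program, and no valid method approaches the known-model optimum faster than $1/T$. On an explicit family of unstable plants, it needs polynomially many samples, whereas every QMI needs exponentially many.

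## I. Introduction

Direct data-driven control designs one controller for all systems that are consistent with measured data and a noise bound. A standard approach describes the noise by a QMI and applies the S-procedure, which is lossless for a single QMI [2]. If each noise sample is bounded separately, one combines many QMIs, usually with one scalar multiplier per sample [3], [4]. The resulting conditions are known to be only sufficient, and recent work seeks better descriptions [6], [7].

Data-driven min-max MPC is built on these multipliers [5]. For bilinear systems, Xie, Berberich, Strässer and Allgöwer [1] let them be SOS polynomials in the state and obtain rational controllers. Their QMIs jointly describe the set of consistent systems exactly [1, Lemma 1], and this set shrinks to the true plant under random noise and sufficient excitation. One may therefore expect that enough data and a high enough degree recover the design for a known model.

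In this paper, we show that this expectation is false and explain how to repair the design.

1. For every plant and all data whose states are at most $\bar x$ times the noise bound, scalar multipliers are infeasible if $\bar x^2\le n-1$. Every other QMI noise model is infeasible if $T<\frac12e^{n/(8\bar x^2)}$ (Theorem 1).
2. For uniform noise, bounded exciting data and a strictly feasible, nontrivial problem, the best QMI has an excess cost bound of order $T^{-2/(n+1)}$, up to a logarithm (Theorem 2). For scalar multipliers and bounded data, a gap independent of $T$ arises already for linear plants with two states and inactive constraints (Theorem 3).
3. With matrix multipliers of sufficiently high degree and full-rank data, the conservatism is at most an enlargement of the consistent set by a factor of order $n$, independently of $T$ (Theorem 4). Under the assumptions of item 2, the excess over the known-model SOS program is $O(1/T)$, and no valid method approaches the known-model optimum faster (Theorems 5 and 6).

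The certificate in item 3 is the relaxation of [12], [13], applied to the consistent set. Related enlargement factors for symmetric spectrahedra appear in [14], and duality is used for data-driven SOS design in [15]. For the size of the consistent set, the order $1/T$ is known, up to logarithms, for interval and box noise [8], [9], with a matching lower bound for estimation [11]. The analysis for general convex noise sets in [10] relies on visits to small pieces of the boundary, whose probability for an ellipsoid deteriorates with $n$. Lemma 4 uses the entire boundary instead. We are not aware of earlier lower bounds of the kind in items 1 and 2.

Section II states the problem. Section III establishes the limits of QMI noise models, and Section IV analyzes the design with matrix multipliers. Section V gives an example, and Section VI concludes.

**Notations:** We write $\|x\|_P^2=x^\top Px$ and use $\|\cdot\|_F$ for the Frobenius norm. The polynomials of degree at most $k$ form $\mathbb R[x,k]$. The SOS matrices of degree at most $2k$ form $\mathrm{SOS}[x,2k]$, and $d\in\mathrm{SOS}_+[x,2k]$ means that $d-\epsilon\in\mathrm{SOS}[x,2k]$ for some $\epsilon>0$. A sphere of radius $r$ in $\mathbb R^l$ has an $h$-net with at most $(1+2r/h)^l$ points. If $e$ is uniform on the unit sphere of $\mathbb R^l$ and $M$ is symmetric, then
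$$\mathbb E\big[(e^\top Me)\,ee^\top\big]=\frac{2M+\operatorname{tr}(M)I}{l(l+2)}.\tag{1}$$

## II. Problem Setup

We consider the bilinear system
$$x_{t+1}=\Theta_sz_t+\omega_t,\qquad z_t=(x_t,\,u_t,\,u_t\otimes x_t)\in\mathbb R^p,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $p=n+m+nm$ and unknown $\Theta_s=[A_s\ \ B_s\ \ \tilde B_s]$.

**Assumption 1.** The noise satisfies $\|\omega_t\|_G\le1$ for all $t$, where $G\succ0$ is known.

The data are $x_0,\dots,x_T$ and $u_0,\dots,u_{T-1}$. Let $Z=[z_0\cdots z_{T-1}]$, $X_+=[x_1\cdots x_T]$ and $r_i(\Theta)=x_{i+1}-\Theta z_i$. The consistent set is
$$\Sigma=\{\Theta:\ \|r_i(\Theta)\|_G\le1,\ i=0,\dots,T-1\}.$$
Throughout, $\bar x>0$ is a constant with $\|x_i\|_G\le\bar x$ for all recorded states, almost surely if the data are random. It measures the signal-to-noise ratio.

The stage cost is $\ell(u,x)=\|u\|_R^2+\|x\|_Q^2$. The constraints are $\|u\|_{S_u}\le1$ and $x\in\mathbb X=\{x:\|x\|_{S_x}\le1\}$, where $Q,R,S_u,S_x\succ0$. We certify matrix inequalities on $\mathbb X$ with the cones
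$$\mathcal C_k=\{S_0+(1-\|x\|_{S_x}^2)S_1:\ S_0\in\mathrm{SOS}[x,2k],\ S_1\in\mathrm{SOS}[x,2k-2]\}.$$
They have two properties that we will use.

- **(P1)** A symmetric polynomial matrix that is positive definite on $\mathbb X$ lies in $\mathcal C_k$ for all large $k$ [12].
- **(P2)** Among symmetric matrices of degree at most $2k$, the identity is an interior point of $\mathcal C_k$. Indeed, with $g=\|x\|_{S_x}^2$, the matrix $\sum_{j=0}^kg^jI$ has a positive definite Gram matrix, and $(1-g^j)I\in\mathcal C_k$ for $j\le k$.

We use the design variables of [1]. Fix the current state $\hat x$, a constant $c>0$, an integer $\alpha\ge1$ and a denominator $d\in\mathrm{SOS}_+[x,2\alpha]$, scaled so that $d(0)=1$. A *design* is a triple $y=(\gamma,H,L)$ with $\gamma>0$, $L\in\mathbb R[x,2\alpha-1]^{m\times n}$ and
$$\hat x\hat x^\top\preceq H\preceq S_x^{-1},\qquad\begin{bmatrix}dH&L^\top\\L&dS_u^{-1}\end{bmatrix}\in\mathcal C_\alpha.$$
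The designs form a convex set $\mathcal Y$, on which $H$ and the coefficients of $L$ are bounded. Define
$$F_y(x,\Theta)=\begin{bmatrix}d(H-\frac\gamma cI)&\Theta W&0\\W^\top\Theta^\top&dH&\Phi^\top\\0&\Phi&\gamma dI\end{bmatrix},\quad W=\begin{bmatrix}dH\\L\\L\otimes x\end{bmatrix},\quad\Phi=\begin{bmatrix}R^{1/2}L\\dQ^{1/2}H\end{bmatrix}.$$
Test vectors are partitioned accordingly as $v=(\xi,\eta,\zeta)$. A design is *valid for $\Theta$* if $F_y(x,\Theta)\succeq0$ for all $x\in\mathbb X$.

Validity yields the closed-loop properties sought in [1]. Let $u=L(x)H^{-1}x/d(x)$ and $V(x)=\gamma\|x\|_{H^{-1}}^2$, and let $x_+$ be the successor of $x\in\mathbb X$ under $\Theta$ and noise $\omega$. Testing with $\xi=-H^{-1}x_+$, $\eta=H^{-1}x$ and $\zeta=-\Phi\eta/(\gamma d)$ gives
$$V(x_+)-V(x)\le-\ell(u,x)+c\|\omega\|^2.\tag{2}$$
Both constraints hold on $\{V\le\gamma\}$, and $\gamma$ bounds the noise-free cost from $\hat x$. Since $V(x)\le c\|x\|^2$, this set is robustly invariant if $\gamma\ge c^2/(\lambda_{\min}(Q)\lambda_{\min}(G))$.

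Let $\gamma^*(\Theta)$ be the infimum of $\gamma$ over the designs valid for $\Theta$. Our benchmark is the known-model value $\gamma^*=\gamma^*(\Theta_s)$. The statements on rates use two further assumptions.

**Assumption 2.** There are $y_0=(\gamma_0,H_0,L_0)\in\mathcal Y$ and $\epsilon_0>0$ with $F_{y_0}(x,\Theta_s)\succ\epsilon_0I$ on $\mathbb X$. Moreover, $\gamma^*>\gamma^*(0)$.

The second condition says that the plant is more expensive to control than $x_+=\omega$.

**Assumption 3.** For a filtration $(\mathcal F_i)$, the vector $z_i$ is $\mathcal F_i$-measurable and $\omega_i$ is $\mathcal F_{i+1}$-measurable. There are positive constants $\beta_\omega,\beta_z,\sigma,\bar z$ such that:

i) the law of $\omega_i$ given $\mathcal F_i$ is at least $\beta_\omega$ times the uniform law on $\{\|\omega\|_G\le1\}$;

ii) $\|z_i\|\le\bar z$ for all $i$, and $\mathbb P(|w^\top z_i|\ge\sigma\mid\mathcal F_{i-1})\ge\beta_z$ for all unit vectors $w$ and $i\ge1$.

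We put $\beta=\beta_\omega\beta_z$. The noise is called *uniform* if, given the past and the current input, it is uniformly distributed on the ellipsoid. If events $B_i\in\mathcal F_{i+1}$ satisfy $\mathbb P(B_i\mid\mathcal F_{i-1})\ge b$, then conditioning along the odd indices gives
$$\mathbb P(\text{none of }B_1,\dots,B_{T-1}\text{ occurs})\le e^{-bT/3},\qquad T\ge2.\tag{3}$$
Below, $\delta\in(0,1)$ is a failure probability.

## III. Limits of Quadratic Noise Multipliers

We first define the class of certificates. We then bound the data length that they need and the cost that they can certify.

### A. QMI Certificates

A *noise multiplier* is a symmetric matrix $\Pi$ such that $[I\ \ \Omega]\,\Pi\,[I\ \ \Omega]^\top\succeq0$ for every $\Omega\in\mathbb R^{n\times T}$ whose columns satisfy Assumption 1. Replacing $\Theta^\top\xi$ in $v^\top F_yv$ by a free vector $\theta$ gives
$$q_y=d\,\xi^\top(H-\tfrac\gamma cI)\xi+2\theta^\top W\eta+d\,\eta^\top H\eta+2\zeta^\top\Phi\eta+\gamma d\|\zeta\|^2.$$
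A design is *QMI-certified* if, for each $x\in\mathbb X$, some noise multiplier satisfies
$$q_y\ \ge\ \begin{bmatrix}\xi\\X_+^\top\xi-Z^\top\theta\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}\xi\\X_+^\top\xi-Z^\top\theta\end{bmatrix}\qquad\text{for all }\xi,\theta,\eta,\zeta.\tag{4}$$
The multiplier may depend on $x$ and on the data in any way. Thus, (4) covers the noise descriptions of [2]–[5] whenever they are implied by Assumption 1.

The design is *scalar-certified* if $\Pi=\operatorname{diag}(\sum_i\tau_iG^{-1},-\tau_0,\dots,-\tau_{T-1})$ with $\tau_i\ge0$. The right-hand side of (4) is then
$$\sum_i\tau_i\big(\|\xi\|_{G^{-1}}^2-(\xi^\top x_{i+1}-\theta^\top z_i)^2\big).$$
Every feasible point of the SOS program in [1] is scalar-certified, for every degree and denominator.

The following lemma identifies the source of conservatism. A QMI certificate sees the residuals only through one projection at a time.

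**Lemma 1.** Let $y$ be QMI-certified. Then $v^\top F_y(x,\Theta)v\ge0$ for all $x\in\mathbb X$, $v=(\xi,\eta,\zeta)$ and $\Theta$ such that
$$|\xi^\top r_i(\Theta)|\le\|\xi\|_{G^{-1}}\quad\text{for all }i.\tag{5}$$

*Proof.* Let $\theta=\Theta^\top\xi$ and $b=X_+^\top\xi-Z^\top\theta$, so that $b_i=\xi^\top r_i(\Theta)$. If $\xi=0$, the right-hand side of (4) vanishes. Otherwise, $\Omega=G^{-1}\xi b^\top/\|\xi\|_{G^{-1}}^2$ has admissible columns by (5) and satisfies $\Omega^\top\xi=b$. Hence the right-hand side of (4) is nonnegative. ∎

In particular, $y$ is valid for every $\Theta\in\Sigma$. However, (5) also admits systems far outside $\Sigma$.

### B. Feasibility

**Theorem 1.** Suppose that Assumption 1 holds. The plant and the data are otherwise arbitrary.

i) If a scalar-certified design exists, then $\bar x^2>n-1$.

ii) If a QMI-certified design exists, then $T\ge\frac12\exp\big(n/(8\bar x^2)\big)$.

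*Proof.* We evaluate everything at $x=0$.

**Part I:** Let $\bar\tau=\sum_i\tau_i$. Choosing $\xi=0$, $\zeta=0$ and $\theta=(-\eta,0,0)$ in (4) gives $H\preceq\sum_i\tau_ix_ix_i^\top$. Therefore,
$$\|\hat x\|_G^2\le\operatorname{tr}(GH)\le\bar\tau\bar x^2.\tag{6}$$
Choosing $\theta=\Theta_s^\top\xi$, $\eta=0$ and $\zeta=0$ gives
$$H-\tfrac\gamma cI\succeq\sum_i\tau_i(G^{-1}-\omega_i\omega_i^\top).$$
Hence $\operatorname{tr}(GH)>(n-1)\bar\tau$, and (6) proves i).

**Part II:** Let $\xi=G^{1/2}e$ with $e$ uniform on the unit sphere, so that $\|\xi\|_{G^{-1}}=1$. The spherical cap bound $\mathbb P(e_1>t)\le e^{-nt^2/2}$ [16, Lemma 2.2] and $\|x_{i+1}-x_i\|_G\le2\bar x$ give
$$\mathbb P\big(|\xi^\top(x_{i+1}-x_i)|>1\big)\le2e^{-n/(8\bar x^2)}.$$
If $T$ is below the claimed bound, some such $\xi$ therefore satisfies (5) for the uncontrolled integrator $\Theta=[I\ \ 0\ \ 0]$. For $v=(\xi,-\xi,0)$, we obtain $v^\top F_y(0,\Theta)v=-\frac\gamma c\|\xi\|^2<0$. This contradicts Lemma 1. ∎

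### C. Certified Cost

The next lemma turns ambiguity about the plant in one fixed direction into excess cost.

**Lemma 2.** Suppose that Assumption 2 holds. There are $a>0$, $x^\circ\in\mathbb X$, $v=(\xi,\eta,\zeta)$ with $\xi\ne0$, and $\Delta\in\mathbb R^{n\times p}$, all independent of the data, with the following properties. First, $\|\Delta z_i\|_G\le\bar x$ for all $i$. Second, for every $s\ge0$ and every design valid for $\Theta_s$,
$$v^\top F_y(x^\circ,\Theta_s-s\Delta)v\ge0\quad\Longrightarrow\quad\gamma\ge\gamma^*+as.$$

*Proof.* The problem defining $\gamma^*$ is convex and satisfies Slater's condition. Its constraints $v^\top F_y(x,\Theta_s)v\ge0$ are indexed by the compact set of pairs with $x\in\mathbb X$ and $\|v\|=1$. A Lagrange multiplier therefore exists as a finite positive measure on this set [17, Sec. 8.3]. Only finitely many of its moments matter, so by Carathéodory's theorem it can be taken finitely supported. Absorbing the weights into the vectors, we obtain
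$$\gamma\ge\gamma^*+\sum_jv_j^\top F_y(x^j,\Theta_s)v_j\qquad\text{for all }y\in\mathcal Y.\tag{7}$$
If every $v_j$ had $\xi_j=0$ or $\eta_j=0$, the sum would not depend on the plant. Then (7) would give $\gamma^*(0)\ge\gamma^*$, contrary to Assumption 2. Choose a term $(x^\circ,v)$ with $\xi\ne0$ and $\eta\ne0$, and set
$$\Delta=\frac{[\xi\eta^\top\ \ 0\ \ 0]}{\|\xi\|_G\|\eta\|_{G^{-1}}}.$$
The first property follows from the Cauchy–Schwarz inequality.

For a design valid for $\Theta_s$, all terms in (7) are nonnegative and $H\succeq(\gamma^*/c)I$. Under the premise, the chosen term is at least
$$2s\,\xi^\top\Delta W(x^\circ)\eta\ \ge\ s\,\frac{2d(x^\circ)\gamma^*\|\xi\|^2\|\eta\|^2}{c\|\xi\|_G\|\eta\|_{G^{-1}}}=:as.\qquad∎$$

We can now determine the best rate of the entire class.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

i) If the noise is uniform, then with probability at least $1-\delta$, every QMI-certified design satisfies
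$$\gamma\ge\gamma^*+\frac a{2\bar x}\Big(\frac\delta T\Big)^{\frac2{n+1}}.$$

ii) Under Assumption 3, there is a constant $C$ such that, for all large $T$ and with probability at least $1-\delta$, some QMI-certified design satisfies
$$\gamma\le\gamma^*+C\Big(\frac{\log(T/\delta)}T\Big)^{\frac2{n+1}}.$$

*Proof.* If $\omega$ is uniform and $\|\xi\|_{G^{-1}}=1$, then $\xi^\top\omega$ has a density proportional to $(1-t^2)^{(n-1)/2}$. Its square has the law $\mathrm{Beta}(\frac12,\frac{n+1}2)$, which is stochastically dominated by $\mathrm{Beta}(1,\frac{n+1}2)$. Thus, for some $c_n>0$ and all $\epsilon\in(0,1]$,
$$2c_n\epsilon^{\frac{n+1}2}\le\mathbb P(|\xi^\top\omega|>1-\epsilon)\le(2\epsilon)^{\frac{n+1}2}.\tag{8}$$

**Part I:** Take $\xi$ and $\Delta$ from Lemma 2, and let $\epsilon=\frac12(\delta/T)^{2/(n+1)}$. By (8), with probability at least $1-\delta$, we have $|\xi^\top\omega_i|\le(1-\epsilon)\|\xi\|_{G^{-1}}$ for all $i$. Since $r_i(\Theta_s-s\Delta)=\omega_i+s\Delta z_i$, condition (5) then holds for $\Theta_s-s\Delta$ with $s=\epsilon/\bar x$. Lemmas 1 and 2 prove i).

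**Part II:** Call $(\xi,\theta)$ admissible if $|\xi^\top x_{i+1}-\theta^\top z_i|\le\|\xi\|_{G^{-1}}$ for all $i$. With $w=\Theta_s^\top\xi-\theta$, these residuals equal $\xi^\top\omega_i+w^\top z_i$.

Fix $\xi$ and $w$ with $\|\xi\|_{G^{-1}}=1$ and $\|w\|=4\epsilon/\sigma$. By Assumption 3 and (8), the $i$th residual has modulus at least $1+3\epsilon$ with conditional probability at least $\beta c_n\epsilon^{(n+1)/2}$. Take an $\epsilon$-net for $\xi$, in the norm $\|\cdot\|_{G^{-1}}$, and an $\epsilon/\bar z$-net for $w$. Moving to the nets changes each residual by at most $2\epsilon$. By (3), no such pair is admissible, except with probability
$$(3/\epsilon)^n(9\bar z/\sigma)^p\exp\big(-\beta c_n\epsilon^{\frac{n+1}2}T/3\big).$$
This is at most $\delta$ for $\epsilon=(C'\log(T/\delta)/T)^{2/(n+1)}$ with a large constant $C'$. Since $w=0$ is admissible, convexity and homogeneity then give
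$$\|w\|\le(4\epsilon/\sigma)\|\xi\|_{G^{-1}}\quad\text{for all admissible pairs with }\xi\ne0.\tag{9}$$
In particular, $Z$ has full row rank, so the only admissible pair with $\xi=0$ is zero.

Take a design valid for $\Theta_s$ with value at most $\gamma^*+\epsilon$. Let $y$ be its convex combination with $y_0$, with weight $\lambda$ on $y_0$. Then $q_y\ge\lambda\epsilon_0\|v\|^2-2w^\top W\eta$. Because $W$ is bounded, (9) shows that some $\lambda=O(\epsilon)$ makes $q_y$ positive whenever $(\xi,\theta)$ is admissible and $v\ne0$.

Fix $x\in\mathbb X$. The quadratic form $\min_{\eta,\zeta}q_y$ is positive on nonzero admissible pairs. The map $(\xi,\theta)\mapsto(\xi,X_+^\top\xi-Z^\top\theta)$ is injective, so we may regard this form as defined on its range and extend it to $\mathbb R^{n+T}$. Add a large multiple of the squared distance to the range. By compactness, the result is nonnegative on the closed cone $\{(\xi,b):\max_i|b_i|\le\|\xi\|_{G^{-1}}\}$. Its matrix is therefore a noise multiplier, and it satisfies (4). Finally, $y$ has value $\gamma^*+O(\epsilon)$. ∎

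Scalar multipliers can fail to converge at all. To state this, let $\Gamma=B_sR^{-1}B_s^\top-I/c$. Suppose that the $H_\infty$ Riccati equation of the linearized plant,
$$P=Q+A_s^\top(P^{-1}+\Gamma)^{-1}A_s,\qquad0\prec P\prec cI,\tag{10}$$
has a solution for which $A_c=(I+\Gamma P)^{-1}A_s$ is Schur. This holds if $(A_s,B_s)$ is stabilizable and $c$ is large. Define
$$J=\|\hat x\|_P^2,\quad K=-R^{-1}B_s^\top PA_c,\quad\xi_j=PA_c^j\hat x,\quad Y=\sum_{j\ge1}G^{-1/2}\xi_j\xi_j^\top G^{-1/2}.$$

**Theorem 3.** Suppose that Assumption 1 holds, $\hat x\ne0$, and (10) has such a solution. For all $T$, $\alpha$ and $d$, every scalar-certified design satisfies
$$\gamma\ge J+\frac{\|\hat x\|_G^2}{\bar x^2J}\big(\operatorname{tr}Y-\lambda_{\max}(Y)\big).\tag{11}$$
The last term is positive if $A_c\hat x$ and $A_c^2\hat x$ are linearly independent. Moreover, $\gamma^*=J$ if $\tilde B_s=0$, $d=1$, $JP^{-1}\preceq S_x^{-1}$ and $JKP^{-1}K^\top\preceq S_u^{-1}$.

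*Proof.* Let $\hat x_j=A_c^j\hat x$ and $\hat u_j=K\hat x_j$. The definitions give
$$\xi_j=Q\hat x_j+A_s^\top\xi_{j+1},\qquad R\hat u_j=-B_s^\top\xi_{j+1},\qquad\hat x_{j+1}=A_s\hat x_j-\Gamma\xi_{j+1}.$$
Consequently, $\ell(\hat u_j,\hat x_j)-\|\xi_{j+1}\|^2/c=\xi_j^\top\hat x_j-\xi_{j+1}^\top\hat x_{j+1}$. Test $F_y(0,\Theta_s)$ with
$$v_j=\big(\xi_{j+1},\,-\xi_j,\,(R^{1/2}\hat u_j,Q^{1/2}\hat x_j)\big).$$
The terms in $L$ cancel, and
$$v_j^\top F_yv_j=\|\xi_{j+1}\|_H^2-\|\xi_j\|_H^2+\gamma\big(\xi_j^\top\hat x_j-\xi_{j+1}^\top\hat x_{j+1}\big).$$
Summing and using $H\succeq\hat x\hat x^\top$ yields
$$\sum_{j\ge0}v_j^\top F_yv_j=\gamma J-\|\xi_0\|_H^2\le\gamma J-J^2.\tag{12}$$
By (4) with $\theta=\Theta_s^\top\xi_{j+1}$, the left-hand side is at least
$$\sum_i\tau_i\big(\operatorname{tr}Y-\|G^{1/2}\omega_i\|_Y^2\big)\ge\bar\tau\big(\operatorname{tr}Y-\lambda_{\max}(Y)\big).$$
Together with (6), this proves (11). The independence condition implies $\operatorname{rank}Y\ge2$.

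Inequality (12) also gives $\gamma^*\ge J$. Under the last hypotheses, $(J,JP^{-1},JKP^{-1})$ is a design. Since $A_s+B_sK=(P^{-1}-I/c)PA_c$, equation (10) can be written as
$$(A_s+B_sK)^\top(P^{-1}-I/c)^{-1}(A_s+B_sK)+Q+K^\top RK=P.$$
By the Schur complement, this design is valid for $\Theta_s$. ∎

**Remark 1.** For $n=1$, the gap in (11) vanishes and the exponent in Theorem 2 equals one. Neither effect can therefore be seen in a scalar example such as the one in [1].

## IV. Data-Driven Min-Max MPC with Matrix Multipliers

We now use all components of each residual jointly. We first bound the conservatism for arbitrary full-rank data and then derive the convergence rate.

### A. The SOS Program

The set $\Sigma$ is described by the affine inequalities
$$\mathcal A_i(\Theta)=\begin{bmatrix}1&r_i(\Theta)^\top\\r_i(\Theta)&G^{-1}\end{bmatrix}\succeq0.$$
Let $\Lambda$ be symmetric with $(n+1)\times(n+1)$ blocks $\Lambda^{jl}$, each of the size of $F_y$. Define $\langle\Lambda,\mathcal A\rangle=\sum_{j,l}\mathcal A_{jl}\Lambda^{jl}$. For $k\ge\alpha$, consider
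$$\begin{aligned}\gamma_{T,k}=\inf\ &\gamma\\\text{s.t. }&y\in\mathcal Y,\quad S,\Lambda_0,\dots,\Lambda_{T-1}\in\mathcal C_k,\\&F_y(x,\Theta)=S(x)+\sum_i\langle\Lambda_i(x),\mathcal A_i(\Theta)\rangle\quad\text{for all }x,\Theta.\end{aligned}\tag{13}$$
Comparing coefficients turns (13) into a semidefinite program. Its size is linear in $T$ and, for fixed $k$, polynomial in $n$ and $m$. We call a function *representable* if it has the form of the right-hand side.

**Lemma 3.** Let $Z$ have full row rank. If $\phi$ is affine and positive on $\Sigma$, then $\phi(\Theta)E(x)$ is representable for every $E\in\mathcal C_k$.

*Proof.* Let $\mathcal K$ be the convex cone of functions $b+\sum_i\operatorname{tr}(V_i\mathcal A_i(\Theta))$ with $b\ge0$ and $V_i\succeq0$. By the rank condition, every affine function of $\Theta$ is an affine function of the residuals. It therefore lies in $\mathcal K$ after adding a large constant, so $1$ is an interior point of $\mathcal K$.

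If $\phi\notin\mathcal K$, there is a linear functional that is nonnegative on $\mathcal K$, nonpositive at $\phi$, and equal to one at $1$. Such a functional is evaluation at a point of $\Sigma$, which is a contradiction. Hence $\phi\in\mathcal K$, and we take $S=bE$ and $\Lambda_i=V_i\otimes E$. ∎

The next theorem measures conservatism relative to $\Sigma$ itself, so that it vanishes as $\Sigma$ shrinks.

**Theorem 4.** Suppose that Assumption 1 holds.

i) If $y$ is feasible for (13), then $F_y(\cdot,\Theta)\in\mathcal C_k$ for all $\Theta\in\Sigma$. In particular, (2) holds for every consistent system.

ii) Let $Z$ have full row rank. If a design satisfies $F_y(x,\Theta)\succ0$ for all $x\in\mathbb X$ and all $\Theta\in\Sigma+n(\Sigma-\Sigma)$, then it is feasible for (13) for all large $k$.

*Proof.* Statement i) follows by writing $\mathcal A_i(\Theta)$ as a sum of matrices $ww^\top$, since $\langle\Lambda,ww^\top\rangle=(w\otimes I)^\top\Lambda(w\otimes I)$. We prove ii) first at a fixed $x$ and then polynomially in $x$.

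**Part I:** The set $\Sigma$ is compact and convex. Choose $\epsilon>0$ such that $F_y-\epsilon I$ remains positive definite on the enlarged set. Only the leading $2n\times2n$ block depends on $\Theta$, so the Schur complement gives
$$F_y-\epsilon I=\operatorname{diag}(E(\Theta),0)+S',$$
where $S'\succeq0$ is constant and $E$ is affine and positive definite on the enlarged set.

Let $\Theta_0$ maximize $\log\det E$ over $\Sigma$. After a congruence, $E(\Theta_0)=I$, and first-order optimality gives $\operatorname{tr}E(\Theta)\le2n$ on $\Sigma$. For $\Theta\in\Sigma$, the hypothesis gives
$$M(\Theta):=E\big(\Theta+n(\Theta-\Theta_0)\big)=(n+1)E(\Theta)-nI\succ0.$$
Applying (1) with $l=2n$ yields the identity
$$E(\Theta)=2n\,\mathbb E\big[(e^\top M(\Theta)e)\,ee^\top\big]+\tfrac12\big(2n-\operatorname{tr}E(\Theta)\big)I.$$
The expectation depends only on fourth moments and can be replaced by a finite convex combination. Undoing the congruence, we have $E=\sum_j\phi_j(\Theta)E_j$ with $E_j\succeq0$ and affine functions $\phi_j\ge0$ on $\Sigma$.

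Apply the construction of Lemma 3 to $\phi_j+\epsilon'$, and add $\epsilon'I$ to every $\Lambda_i$. These changes contribute a matrix of norm $O(\epsilon')$ that does not depend on $\Theta$. For small $\epsilon'>0$, it is absorbed by $\epsilon I$. Thus, the identity in (13) has a solution at $x$ with $S\succ0$ and all $\Lambda_i\succ0$.

**Part II:** The identity is a linear equation $\mathcal L(S,\Lambda)=F_y(x,\cdot)$, where $\mathcal L$ does not depend on $x$. Its solutions are $\mathcal L^\dagger F_y(x,\cdot)+N$ with $N\in\ker\mathcal L$. Positive definiteness is convex in $N$ and open in $(x,N)$. A partition of unity therefore gives a continuous choice $N(x)$ on $\mathbb X$, and the Weierstrass theorem gives a polynomial one. Property (P1) completes the proof. ∎

**Remark 2.** The current state enters (13) only through $H\succeq\hat x\hat x^\top$. Under the invariance condition below (2), a solution thus remains feasible at the next time step. The program can be solved in a receding horizon as in [1].

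### B. Convergence Rate

We first show that $\Sigma$ shrinks at the rate $1/T$ in every dimension.

**Lemma 4.** Suppose that Assumptions 1 and 3 hold, and let $N=np\log(7\sqrt n\,\bar z/\sigma)+\log(1/\delta)$. If $T\ge144N/\beta$, then with probability at least $1-\delta$,
$$\|G^{1/2}(\Theta-\Theta_s)\|_F\le\frac{408\,N}{\beta\sigma\sqrt n\,T}\qquad\text{for all }\Theta\in\Sigma.$$

*Proof.* Multiplying the residuals by $G^{1/2}$, we may assume $G=I$. Set $\epsilon=144N/(\beta nT)\le1/n$ and $r=2\sqrt{2n}\,\epsilon/\sigma$. For a matrix $D$ with $\|D\|_F=r$, define
$$B_i=\{\|\omega_i\|>1-\epsilon,\ \ e_i^\top Dz_i\ge2\epsilon\},\qquad e_i=\omega_i/\|\omega_i\|.$$
Under the uniform law, the radius and the direction $e$ are independent. The radius exceeds $1-\epsilon$ with probability $1-(1-\epsilon)^n\ge n\epsilon/2$.

The variable $\|D^\top e\|^2$ has mean $r^2/n$ and, by (1), second moment at most $3r^4/n^2$. The Paley–Zygmund inequality gives $\sigma\|D^\top e\|\ge2\epsilon$ with probability at least $1/12$. Assumption 3 and the symmetry $e\mapsto-e$ now imply
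$$\mathbb P(B_i\mid\mathcal F_{i-1})\ge\beta n\epsilon/48.$$
By (3), the probability that no $B_i$ occurs is at most $e^{-N}$.

The sphere $\|D\|_F=r$ has an $\epsilon/\bar z$-net with at most $(7\sqrt n\,\bar z/\sigma)^{np}$ points. With probability at least $1-\delta$, some $B_i$ occurs for each net point. Every $D$ on the sphere then has an index $i$ with
$$e_i^\top(\omega_i+Dz_i)>(1-\epsilon)+2\epsilon-\epsilon=1,$$
so $\Theta_s-D\notin\Sigma$. Since $\Sigma$ is convex and contains $\Theta_s$, it lies within distance $r$ of $\Theta_s$. ∎

Let $\gamma_k^{\rm sos}=\inf\{\gamma:y\in\mathcal Y,\ F_y(\cdot,\Theta_s)\in\mathcal C_k\}$ be the value of the SOS program for a known model. Let $\rho=\sup_{\Theta\in\Sigma}\|\Theta-\Theta_s\|_F$.

**Theorem 5.** Suppose that Assumptions 1 and 2 hold. Then $\gamma_k^{\rm sos}\to\gamma^*$ as $k\to\infty$. There are $k_0$ and $\rho_0>0$, independent of the data, such that
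$$\gamma_k^{\rm sos}\le\gamma_{T,k}\le\gamma_k^{\rm sos}+\gamma_0\rho/\rho_0\qquad\text{whenever }k\ge k_0,\ \rho<\rho_0.$$
If Assumption 3 also holds, there is a constant $C$ such that, for $T\ge C\log(2/\delta)$ and with probability at least $1-\delta$,
$$\gamma_{T,k}\le\gamma_k^{\rm sos}+\frac{C\log(2/\delta)}T\qquad\text{for all }k\ge k_0.$$

*Proof.* Write $y_\lambda=(1-\lambda)y+\lambda y_0$. If $y$ is valid for $\Theta_s$ and $\lambda\in(0,1]$, then $F_{y_\lambda}(\cdot,\Theta_s)\succ0$ on $\mathbb X$. Property (P1) gives $\gamma_k^{\rm sos}\to\gamma^*$. It also gives $k_0\ge\alpha$ with $F_{y_0}(\cdot,\Theta_s)-\epsilon_0I\in\mathcal C_{k_0}$. The lower bound on $\gamma_{T,k}$ is Theorem 4 i).

By (P2) and the boundedness of $(H,L)$, there is $C_1>0$ with
$$C_1\|\Theta-\Theta_s\|_FI+F_y(\cdot,\Theta)-F_y(\cdot,\Theta_s)\in\mathcal C_\alpha\tag{14}$$
for all $y\in\mathcal Y$ and all $\Theta$. Let $y$ be feasible for the known-model SOS program. Then $F_{y_\lambda}(\cdot,\Theta)\in\mathcal C_k$ whenever $C_1\|\Theta-\Theta_s\|_F\le\lambda\epsilon_0$.

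Set $\rho_0=\epsilon_0/(C_1np)$, choose $\rho'\in(\rho,\rho_0)$, and let $\lambda=\rho'/\rho_0$. A regular simplex centered at $\Theta_s$ with inradius $\rho'$ has vertices $\Theta_j$ at distance $np\rho'$. Hence $F_{y_\lambda}(\cdot,\Theta_j)\in\mathcal C_k$. Its barycentric coordinates $\phi_j$ are positive on $\Sigma$, and
$$F_{y_\lambda}(x,\Theta)=\sum_j\phi_j(\Theta)F_{y_\lambda}(x,\Theta_j).$$
Since $\Sigma$ is bounded, $Z$ has full row rank. By Lemma 3, $y_\lambda$ is feasible for (13), with value at most $\gamma+\lambda\gamma_0$. Taking the infimum over $y$ and $\rho'$ proves the upper bound. Lemma 4 gives the last statement. ∎

The order $1/T$ cannot be improved, even by indirect methods that know the noise distribution and are allowed to fail with small probability.

**Theorem 6.** Suppose that Assumptions 1 and 2 hold and that the noise is uniform. Fix the initial state and a causal, possibly randomized, input rule for the experiment. Consider any method that returns a design or declines. Assume that, for every plant, it returns a design that is not valid for that plant with probability at most $\delta$. Then, under $\Theta_s$ and with probability at least $1-3\delta$, it declines or returns
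$$\gamma\ge\gamma^*+\frac{a\delta}{\bar x\sqrt n\,T}.$$

*Proof.* The uniform laws on the unit ball and on its translate by $h$ have total variation distance at most $\|h\|\,\mathrm{vol}_{n-1}/\mathrm{vol}_n\le\sqrt n\,\|h\|$, where $\mathrm{vol}_l$ is the volume of the unit ball in $\mathbb R^l$.

Take $\Delta$ from Lemma 2 and $s=\delta/(\bar x\sqrt n\,T)$. Couple the experiments on $\Theta_s$ and $\Theta_s-s\Delta$ step by step. While their histories agree, the next states can be made equal except with probability $\sqrt n\,s\bar x$. The laws of the two data sets thus differ by at most $\delta$.

Under $\Theta_s$, with probability at least $1-3\delta$, the method therefore declines or returns a design valid for both plants. Lemma 2 gives the bound. ∎

**Remark 3.** The lower bounds in Section III concern certificates of the form (4). They do not apply to methods that first enclose $\Sigma$ by direct optimization. By the proof of Theorem 5, a simplex around $\Sigma$ of comparable diameter also attains the order $1/T$. Program (13) needs no such preliminary choice.

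## V. Example

We give an analytic example with an exponential separation. Let $m=n\ge2$, let $O$ be the cyclic shift matrix, and take
$$A_s=\tfrac32O,\quad B_s=I,\quad\tilde B_s=0,\quad G=Q=I,\quad R=\tfrac12I,\quad S_x=\tfrac1{16}I,\quad S_u=\tfrac1{36}I.$$
All three system matrices are treated as unknown. We choose $c=4$, $\alpha=1$, $d=1$ and $\hat x=(3,0,\dots,0)$.

Equation (10) gives $P=2I$, $A_c=\frac13O$ and $K=-\frac43O$. Hence $\gamma^*=\gamma_1^{\rm sos}=18$, attained by $y=(18,9I,-12O)$, and the invariance condition $\gamma\ge16$ holds. For $y_0=(27,9I,-12O)$, the matrix $F_{y_0}(\cdot,\Theta_s)$ is constant and positive definite, with eigenvalues independent of $n$. The design $(9,9I,0)$ shows $\gamma^*(0)\le9$. Thus, Assumption 2 holds and $k_0=1$.

The experiment starts at zero and applies $u_i=-A_sx_i+\nu_i$, where all $\nu_i$ and $\omega_i$ are independent and uniform on the unit ball. Then $x_{i+1}=\nu_i+\omega_i$, so $\|u_i\|\le4$ and we may take $\bar x=2$ and $\bar z=10$.

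To verify Assumption 3, let $\mathcal F_i$ be generated by $\nu_0,\dots,\nu_i$ and $\omega_0,\dots,\omega_{i-1}$. For a unit vector $w$, write
$$w^\top z_i=w_1^\top x_i+u_i^\top(w_2+W_3x_i).$$
Let $\mu^2$ be its second moment given $\mathcal F_{i-1}$, and let $\kappa=1/(n+2)$ be the variance of one noise coordinate. Taking the variance over $\nu_i$ gives
$$\mu^2\ge\kappa\,\mathbb E\big[\|w_2+W_3x_i\|^2\mid\mathcal F_{i-1}\big]=\kappa\|w_2+W_3\nu_{i-1}\|^2+\kappa^2\|W_3\|_F^2.$$
Hence $\|W_3\|_F\le\mu/\kappa$ and $\|w_2\|\le2\mu/\kappa$. The triangle inequality gives $\sqrt\kappa\,\|w_1\|\le\mu+4\mu/\sqrt\kappa$. Together, these bounds imply $\mu\ge\kappa/6$. Since $|w^\top z_i|\le10$, Assumption 3 holds with $\sigma=\kappa/12$, $\beta_z=3\sigma^2/100$ and $\beta_\omega=1$.

The proof of Theorem 5 needs (14) only on the segment between $y$ and $y_0$. There, $F(\cdot,\Theta)-F(\cdot,\Theta_s)$ is affine in $x$, with $n+1$ coefficient matrices of norm at most $15\|\Theta-\Theta_s\|_F$. Moreover,
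$$8(4\pm x_j)=(4\pm x_j)^2+\sum_{l\ne j}x_l^2+(16-\|x\|^2)\in\mathcal C_1$$
for every coordinate $x_j$ of $x$. Therefore, $C_1=O(n)$ and $1/\rho_0=O(n^4)$.

Theorems 1, 3 and 5 and Lemma 4 now give the following comparison, where $C$ is an absolute constant.

| Certificate | Outcome |
|---|---|
| Scalar multipliers of any degree, as in [1] | $\gamma\ge18+\frac1{18}$ for all $T$; infeasible for all $T$ if $n\ge5$ |
| Any noise multiplier | Infeasible if $T<\frac12e^{n/32}$ |
| Program (13) with $k=1$ | If $T\ge Cn^{10}\log\frac2\delta$, then $\gamma_{T,1}\le18+Cn^{10}\log(\frac2\delta)/T$ with probability at least $1-\delta$ |

We have not optimized the exponent $10$. A better experiment cannot remove the separation: all data within the state constraint have $\bar x\le4$, so every noise multiplier still needs $T\ge\frac12e^{n/128}$.

## VI. Conclusion

We studied whether bilinear data-driven min-max MPC recovers the known-model design when each noise sample lies in an ellipsoid. QMI noise models use one projection of the residuals at a time. At a bounded signal-to-noise ratio, they therefore need exponentially many samples. Under our feasibility, noise and excitation assumptions, their best cost bound converges with exponent $2/(n+1)$, whereas matrix multipliers attain the optimal order $1/T$ up to the data-independent SOS relaxation gap.

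These results concern cost bounds certified by quadratic Lyapunov functions. It remains open whether the factor $n$ in Theorem 4 can be reduced by a program of comparable size.

## References

[1] Y. Xie, J. Berberich, R. Strässer, and F. Allgöwer, "Bilinear data-driven min-max MPC: Designing rational controllers via sum-of-squares optimization," arXiv:2504.04870, 2025.

[2] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] J. Berberich, C. W. Scherer, and F. Allgöwer, "Combining prior knowledge and data for robust controller design," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] A. Bisoffi, C. De Persis, and P. Tesi, "Trade-offs in learning controllers from noisy data," *Syst. Control Lett.*, vol. 154, 2021.

[5] Y. Xie, J. Berberich, and F. Allgöwer, "Data-driven min-max MPC for linear systems: Robustness and adaptation," arXiv:2404.19096, 2024.

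[6] T. Kaminaga and H. Sasahara, "Scalable outer approximation of Minkowski sums of matrix ellipsoids for data-driven control," arXiv:2604.15586, 2026.

[7] H. Huang, M. K. Camlibel, and H. J. van Waarde, "A new noise model for data-driven control: Generalized Frobenius norm bounds," arXiv:2606.28557, 2026.

[8] H. Akçay, "The size of the membership-set in a probabilistic framework," *Automatica*, vol. 40, 2004.

[9] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," in *Proc. ICML*, 2024.

[10] H. Xu and Y. Li, "On the convergence rates of set membership estimation of linear systems with disturbances bounded by general convex sets," arXiv:2406.00574, 2024.

[11] X. Zeng, J. Yu, and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," *IEEE Control Syst. Lett.*, 2025.

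[12] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

[13] J. W. Helton, I. Klep, and S. McCullough, "The matricial relaxation of a linear matrix inequality," *Math. Program.*, vol. 138, 2013.

[14] J. W. Helton, I. Klep, S. McCullough, and M. Schweighofer, "Dilations, linear matrix inequalities, the matrix cube problem and beta distributions," *Mem. Amer. Math. Soc.*, vol. 257, 2019.

[15] T. Dai and M. Sznaier, "A semi-algebraic optimization approach to data-driven control of continuous-time nonlinear systems," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[16] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[17] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.
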